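# Input-to-State Stability of Coupled Oscillator Networks from a Single Energy Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupled Oscillator Networks (CONs) are attractive latent dynamics models because they come with a guarantee. Stölzle and Della Santina showed that a CON with constant, symmetric positive definite mass, stiffness and damping matrices is globally Input-to-State Stable (ISS), with an explicit gain. Their proof passes through nine lemmas and the general ISS-Lyapunov theorem. We give a short, self-contained proof under the same assumptions on the network. It rests on two observations: (i) a dissipation term that the original proof discards controls the energy stored in the nonlinear coupling, and (ii) the two quadratic forms of the problem are proportional on one subspace. Together they yield a linear differential inequality, and integrating it finishes the proof. The resulting transient is exponential, and the gain is linear and smaller than the published one. The estimate holds for every value $\mu>0$ of the auxiliary parameter at which the dissipation matrix is positive definite. This includes every $\mu$ in the published range at which the published gain is defined. That range can also contain values at which the gain is undefined, and we correct it.

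## 1 Introduction

A learned dynamical model that is used for control should respond to bounded inputs with bounded states, and should forget its initial condition. Input-to-State Stability (ISS) [1] expresses both requirements in one estimate. The Coupled Oscillator Networks (CONs) of Stölzle and Della Santina [2] satisfy this estimate globally whenever their mass, stiffness and damping matrices are symmetric positive definite. This is the main theorem of [2], and it comes with an explicit gain. The energy argument has since been adapted to floating-base networks [3].

The proof in [2] is much longer than the model suggests. It (i) validates a Lyapunov function through its Hessian and Schur complements, (ii) encloses that function between two comparison functions, (iii) identifies a region outside which the function decreases, and (iv) invokes the ISS-Lyapunov theorem [4, Theorem 4.19]. In total it uses nine lemmas (Lemmas 1, 2 and 4–10 there). The gain it produces behaves like $\sqrt r$ for small forcing amplitudes $r$ and depends explicitly on the number of oscillators. We know of no other proof of the theorem with this gain.

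Related equations have a long history. Loud [5] bounded the forced scalar oscillator with a monotone spring. Fitouri and Haraux [6] used differential inequalities to treat convex potentials with scalar damping, and Aloui and Haraux [7] treated operator damping for linear equations; see [8] for an overview. In work on the heavy-ball flow [9, 10], which has scalar damping and no input, a convex potential $h$ with minimum $h(0)=0$ is handled through the inequality $h(x)\le x^\top\nabla h(x)$. Exponential versions of Popov's criterion [11] belong to the same circle of ideas, and the passage from a linear dissipation inequality to exponential ISS is standard [12]. The oscillator results [5–10] are the closest to ours, but they do not cover a nonlinear coupling together with arbitrary mass and damping matrices.

We keep the Lyapunov function of [2] and apply this known convexity inequality to the term that [2] discards. The coupling then decays at rate $\mu$, where $\mu$ is the weight of the cross term in the Lyapunov function. What remains is to check that the function is positive and that the rate we use for its quadratic part is at most $\mu$. We observe that one substitution, $\dot x=-\mu x$, gives both facts. Steps (i)–(iv) are thereby replaced by one differential inequality, and no stability theorem is invoked.

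The argument applies to the continuous-time network with constant, symmetric positive definite matrices. One correction to the statement in [2] is unavoidable: its upper threshold for $\mu$ contains the smallest eigenvalue of the mass matrix where the largest is needed. Appendix A gives a counterexample to the printed range and shows that we cover every $\mu$ in it for which the printed gain is defined.

## 2 Input-to-State Stability (ISS) of Coupled Oscillator Networks (CONs)

**Formulation.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\lambda_{\mathrm m},\lambda_{\mathrm M}$ for the smallest and largest eigenvalue. The notation $A\succ0$ means that $A$ is symmetric positive definite. In the $\mathcal W$-coordinates of [2], a CON with $n$ oscillators is

$$
M\ddot z+D\dot z+Kz+\tanh(z+b)=\tau(t),\qquad M,K,D\succ0,\quad b\in\mathbb R^n. \tag{1}
$$

Here $\tanh$ acts componentwise, and the forcing $\tau=g(u)$ is measurable and locally bounded. The vector field is globally Lipschitz in the state, so solutions exist for all $t\ge t_0$. They are locally absolutely continuous, and time derivatives below are understood almost everywhere.

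The potential $\frac12z^\top Kz+\sum_i\log\cosh(z_i+b_i)$ is strictly convex and coercive. Its unique critical point $\bar z$ is therefore the unique rest position of the unforced network. With $x=z-\bar z$, $v=\dot x$ and $y=(x,v)$, equation (1) becomes

$$
M\dot v+Dv+Kx+\phi(x)=\tau,\qquad \phi(x)=\tanh(\bar z+b+x)-\tanh(\bar z+b). \tag{2}
$$

The gain in [2] is expressed through two matrices that depend on a parameter $\mu>0$:

$$
P=\begin{bmatrix}K&\mu M\\ \mu M&M\end{bmatrix},\qquad
Q=\begin{bmatrix}\mu K&\frac\mu2D\\ \frac\mu2D&D-\mu M\end{bmatrix}.
$$

Our $y$, $P$ and $Q$ are called $\tilde y_{\mathrm w}$, $P_{\mathrm V}$ and $P_{\dot{\mathrm V}}$ there. We abbreviate

$$
p_-=\lambda_{\mathrm m}(P),\qquad p_+=\lambda_{\mathrm M}(P),\qquad q=\lambda_{\mathrm m}(Q),\qquad w=v+\mu x,
$$

and call $\mu>0$ *admissible* if $Q\succ0$.

**Lemma 1.** *Let $M,K,D\succ0$. Every $\mu$ with*

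$$
0<\mu<\mu_*:=\frac{\lambda_{\mathrm m}(D)}{\|M\|+\|D\|^2/(4\lambda_{\mathrm m}(K))}
$$

*is admissible. For every admissible $\mu$, we have $P\succ0$ and $q\le\mu p_+$.*

*Proof.* We have

$$
y^\top Qy\ \ge\ \mu\lambda_{\mathrm m}(K)\|x\|^2-\mu\|D\|\,\|x\|\,\|v\|+\big(\lambda_{\mathrm m}(D)-\mu\|M\|\big)\|v\|^2 .
$$

For $0<\mu<\mu_*$, the right-hand side is a quadratic form in $(\|x\|,\|v\|)$ with positive leading coefficient and negative discriminant. This proves the first claim.

For the second, complete the square:

$$
y^\top Py=w^\top Mw+x^\top(K-\mu^2M)x. \tag{3}
$$

On the subspace $v=-\mu x$, that is $w=0$, the terms in $D$ cancel and

$$
y^\top Qy=\mu\,x^\top(K-\mu^2M)x=\mu\,y^\top Py .
$$

Hence $Q\succ0$ implies $K-\mu^2M\succ0$, and then $P\succ0$ by (3). Taking a unit vector $y$ in this subspace gives $q\le\mu p_+$. ∎

**The energy inequality.** The Lyapunov function of [2] is

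$$
V(y)=\tfrac12y^\top Py+h(x),\qquad h(x)=\sum_{i=1}^n\int_0^{x_i}\phi_i(s)\,\mathrm ds,
$$

where $\phi_i$ is the $i$th component of $\phi$, a function of $x_i$ alone.

**Lemma 2.** *Let $M,K,D\succ0$, let $\mu$ be admissible, and put $c=q/p_+$. Then*

$$
\tfrac12p_-\|y\|^2\le V(y)\le\tfrac12(p_++2)\|y\|^2, \tag{4}
$$

*and every solution of (2) satisfies*

$$
\dot V\le-cV+\frac{1+\mu^2}{2q}\|\tau\|^2. \tag{5}
$$

*Proof.* Each $\phi_i$ is increasing, is 1-Lipschitz and vanishes at $0$. Therefore

$$
0\le h(x)\le x^\top\phi(x)\le\|x\|^2, \tag{6}
$$

which gives (4). Now multiply (2) by $w^\top=(v+\mu x)^\top$. The terms on the left are

$$
\begin{aligned}
w^\top M\dot v&=\tfrac{\mathrm d}{\mathrm dt}\big(\tfrac12v^\top Mv+\mu x^\top Mv\big)-\mu v^\top Mv,\\
w^\top Dv&=v^\top Dv+\mu x^\top Dv,\\
w^\top(Kx+\phi)&=\tfrac{\mathrm d}{\mathrm dt}\big(\tfrac12x^\top Kx+h\big)+\mu x^\top Kx+\mu x^\top\phi .
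\end{aligned}
$$

Adding them, and using $\|w\|^2\le(1+\mu^2)\|y\|^2$ with Young's inequality, we obtain

$$
\dot V+y^\top Qy+\mu x^\top\phi=w^\top\tau\le\frac q2\|y\|^2+\frac{1+\mu^2}{2q}\|\tau\|^2 .
$$

Since $y^\top Qy\ge q\|y\|^2$ and $x^\top\phi\ge h$, it follows that

$$
\dot V+\Big(\frac q2\|y\|^2+\mu h\Big)\le\frac{1+\mu^2}{2q}\|\tau\|^2 .
$$

The bracket is at least $cV$, because $q\|y\|^2\ge c\,y^\top Py$, $h\ge0$, and $\mu\ge c$ by Lemma 1. ∎

**Global Asymptotic Stability (GAS) without forcing.** Setting $\tau=0$ recovers [2, Theorem 1], with a rate.

**Theorem 1.** *Let $M,K,D\succ0$ and $\tau=0$. Then $y=0$ is globally exponentially stable for (2). For every admissible $\mu$, we have $\dot V<0$ whenever $y\ne0$.*

*Proof.* An admissible $\mu$ exists by Lemma 1. For any such $\mu$, (5) reads $\dot V\le-cV$, and (4) gives both claims. ∎

**Global ISS with forcing.** Integrating (5) gives [2, Theorem 2] in a stronger form.

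**Theorem 2.** *Let $M,K,D\succ0$. Then (2) is globally ISS. More precisely, for every admissible $\mu$, and in particular for $0<\mu<\mu_*$, every solution satisfies*

$$
\|y(t)\|\le\beta\big(\|y(t_0)\|,\,t-t_0\big)+\gamma_*\Big(\sup_{t_0\le t'\le t}\|\tau(t')\|\Big)\qquad\text{for all }t\ge t_0, \tag{7}
$$

*where*

$$
\beta(s,t)=\sqrt{\frac{p_++2}{p_-}}\;s\,e^{-qt/(2p_+)}\in\mathcal{KL},\qquad
\gamma_*(r)=\sqrt{\frac{(1+\mu^2)\,p_+}{p_-\,q^2}}\;r\in\mathcal K .
$$

*Consequently, for every $0<\theta<1$, estimate (7) also holds with the gain stated in [2],*

$$
\gamma_\theta(r)=\sqrt{\frac{(1+\mu^2)\,p_+\,r^2+4\theta\sqrt n\,\sqrt{1+\mu^2}\;q\,r}{\theta^2\,p_-\,q^2}}\in\mathcal K. \tag{8}
$$

*Proof.* Let $r$ be the supremum in (7). Multiply (5) by $e^{ct}$ and integrate:

$$
V(y(t))\le e^{-c(t-t_0)}\,V(y(t_0))+\frac{1+\mu^2}{2qc}\,r^2 .
$$

By (4) and $c=q/p_+$, this gives $\|y(t)\|^2\le\beta(\|y(t_0)\|,t-t_0)^2+\gamma_*(r)^2$, and (7) follows. Finally, $\gamma_\theta\ge\gamma_*$, because $\theta<1$ and the second term in the numerator of (8) is nonnegative. ∎

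## 3 Conclusion and Limitations

**Conclusion.** For symmetric positive definite $M$, $K$ and $D$, both stability theorems for CONs follow from the single inequality (5). The decisive step is to retain the term $\mu x^\top\phi$. In [2] it is bounded below by zero, so that $h$ has to be controlled separately, by $2\sqrt n\,\|x\|$. That bound is the source of the second term in (8). Retaining the term removes this contribution, along with the need for $\theta$, the attracting region and the ISS-Lyapunov theorem. The substitution in Lemma 1 replaces the Hessian and Schur complement analysis of $V$, and shows that its positivity needs no separate condition on $\mu$.

The gain $\gamma_*$ does not depend on the coupling at all. Indeed, the proof of (5) applies unchanged to any force $\phi=\nabla h$ with $h\in C^1$ and $0\le h(x)\le x^\top\nabla h(x)$. The last inequality in (6) serves only to bound $V$ at the initial time.

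**Limitations.** The proof uses constant, symmetric positive definite matrices and a coupling that is a gradient. It concerns the continuous-time model (1). It makes no claim about the closed-form approximation of [2], or about the closed loop with integral action studied there. We do not claim that the constants in $\beta$ and $\gamma_*$ are optimal.

## A Appendix on the range of $\mu$

This appendix is not used in the proofs above. It compares our hypothesis with the one printed in [2, Theorem 2], namely $0<\mu<\min\{\mu_{\mathrm V},\mu_{\dot{\mathrm V}}\}$ with

$$
\mu_{\mathrm V}=\frac{\sqrt{\lambda_{\mathrm m}(M)\lambda_{\mathrm m}(K)}}{\|M\|},\qquad
\mu_{\dot{\mathrm V}}=\frac{\lambda_{\mathrm m}(D)}{\lambda_{\mathrm m}(M)+\|D\|^2/(4\lambda_{\mathrm m}(K))}.
$$

### A.1 Every case in which the printed gain is defined is covered

Let $\mu$ lie in the printed range. Then $\mu^2\|M\|<\lambda_{\mathrm m}(K)$, so $P\succ0$ by (3). If $q=0$, formula (8) divides by zero. If $q<0$, its radicand is negative for all small $r>0$. Thus (8) defines a function on $[0,\infty)$ exactly when $q>0$. This is admissibility, so Theorem 2 applies.

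### A.2 The printed range can contain inadmissible values

Take $n=2$, $M=\operatorname{diag}(1,4)$, $K=16I$ and $D=I$. Then $\mu_{\mathrm V}=1$ and $\mu_{\dot{\mathrm V}}=64/65$, so $\mu=\frac12$ lies in the printed range. However, $D-\mu M=\operatorname{diag}(\frac12,-1)$, so $q\le-1$ and (8) is undefined for small $r>0$. Moreover, the unforced network has $\dot V=1$ at $x=0$, $v=(0,1)$.

The cause is the proof of [2, Lemma 8], which bounds $-\mu M$ from below using $\lambda_{\mathrm m}(M)$ instead of $\lambda_{\mathrm M}(M)=\|M\|$. With this replacement, $\mu_{\dot{\mathrm V}}$ becomes the threshold $\mu_*$ of Lemma 1, and the condition $\mu<\mu_{\mathrm V}$ can be dropped. The qualitative GAS and ISS conclusions of [2] are unaffected, since admissible values of $\mu$ always exist.
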